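# Performance Limits of Double-Integrator Networks with Relative Feedback over Arbitrary Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much directed communication can improve the coherence of double-integrator networks whose position and velocity feedback are purely relative and share one weighted Laplacian. Out-degrees are normalized to be at most one, and performance is the squared $\mathcal H_2$ norm of the deviation from the average. We prove lower bounds for every digraph, without assuming normality, balance or spatial invariance. They show that, with fixed gains and a fixed communication range on a lattice, no digraph improves the order of growth of the best undirected network. We then construct non-normal networks that attain the bounds up to constants on toric lattices of even side length and range at least two. Let $\kappa=\gamma_d^2/\gamma_p$, where $\gamma_p$ and $\gamma_d$ are the position and velocity gains. On sufficiently large lattices of this kind, the best digraph improves on the best undirected graph by a factor $\Theta((1+\kappa)^2)$ in position up to dimension four, and by $\Theta(1+\kappa)$ in velocity up to dimension two. In these dimensions, normal Laplacians give no asymptotic improvement. On the corresponding rings we find the order of the optimal position-based performance uniformly in the gains. In particular, if the range is fixed and the gains are bounded but may be tuned to the number of agents $n$, the least position variance per agent is $\Theta(n^2)$ over all digraphs and $\Theta(n^3)$ over normal ones.

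**Index Terms**—$\mathcal H_2$ norm, coherence, directed graph, non-normal Laplacian, fundamental limits.

## I. Introduction

A formation of agents that measure only relative positions and velocities loses its rigidity as it grows. For spatially invariant, symmetric feedback of bounded range on a $d$-dimensional torus with $n$ agents, the position variance per agent grows as $n^3$, $n$, $n^{1/3}$ and $\log n$ for $d=1,2,3,4$ [3]. Under the same structural assumptions, adding one controller state per agent does not change these rates [4]. Directed communication is a natural candidate for a remedy. In a string of single integrators, for instance, looking ahead reduces the variance per agent from order $n$ to order $\sqrt n$ [5].

Oral, Mallada and Gayme [1], [2] derived closed-form $\mathcal H_2$ expressions for double-integrator networks over digraphs, and compared each normal Laplacian with its Hermitian part. They found that directionality can improve position-based performance when the relative position gain is small enough [1, Theorem 6], and that it never improves velocity-based performance [1, Theorem 7]. Their comparison leaves open how large the improvement can be, and what becomes possible without normality.

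Other work on directed relative feedback identifies particular designs that fail. On a path, a uniform asymmetry gives a size-independent stability margin [6], but causes exponential amplification of disturbances [7], [8]. Directed rings, and other families with suitable complex eigenvalues near the origin, become unstable as they grow [9], [10]. A limitation of a different kind, caused by noisy distance measurements, is given in [11]. These results do not exclude a good design among the many heterogeneous, non-normal digraphs. Bounds that use only eigenvalues, such as the lower bound in [12], cannot exclude one either. Indeed, a directed path with unit weights has the same spectrum as an all-to-one network with unit weights, whose variance per agent is bounded.

We address these questions for the deviation from the average, in the model of [1] without absolute feedback. The contributions are the following.

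1. We bound position and velocity-based performance from below for every digraph of bounded out-degree, using only its hop-distance geometry (Theorem 1). To our knowledge, this is the first proof that the rates of [3] cannot be beaten by any bounded-range digraph with fixed gains. The conclusion extends to a class of fixed dynamic controllers (Theorem 2).
2. We construct digraphs that match the bounds on tori of even side length and range at least two (Theorem 3). In this setting:
   - a) on rings at least eight ranges long, we obtain the optimal position-based performance up to absolute constants, for all gains (Theorem 4);
   - b) in every dimension, we obtain the order of the largest improvement over undirected graphs for large networks (Theorem 5). In dimensions one and two, with $\gamma_d^2/\gamma_p$ large, one balanced digraph improves position and velocity together. The normality hypothesis in [1, Theorem 7] is therefore essential.

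The lower bound estimates the nuclear norm of a time average of a closed-loop impulse response in two ways. A resolvent identity bounds it from above by the *squared* $\mathcal H_2$ norm, and locality bounds it from below. Factoring a difference of resolvents is familiar from Kato's theory of smooth operators [13], and localizing a function of an operator through its propagation speed goes back to [14]. The matching networks couple a look-ahead and a look-back copy of the nearest neighbor networks of [1]. They are versions of the lifted Markov chains of [15], [16], which have been used to accelerate averaging [17]. What we add is their analysis under double-integrator dynamics and the proof of their optimality.

Section II describes the model, and Section III gives the factorization. Section IV proves the lower bounds. Section V analyzes the construction, and Section VI combines the two. Section VII concludes.

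## II. System Models and Performance Metrics

### A. Double-Integrator Networks with Relative Feedback

A weighted digraph on $n\ge2$ nodes has weights $b_{ij}\ge0$, and $(i,j)$ is an edge when $b_{ij}>0$. Its Laplacian acts by $[L\mathbf x]_i=\sum_j b_{ij}(x_i-x_j)$. We study

$$
\ddot{\mathbf x}+\gamma_dL\dot{\mathbf x}+\gamma_pL\mathbf x=\mathbf w, \tag{1}
$$

where $\mathbf w$ is a disturbance. This is the model of [1] with absolute gains $k_p=k_d=0$. The following assumption is in force throughout.

**Assumption 1.** The gains $\gamma_p,\gamma_d$ are positive, and $\sum_jb_{ij}\le1$ for every $i$.

The degree bound is a normalization, since a common factor of the weights can be moved into the gains. It makes $I-L$ stochastic. Hence $\|L\|_\infty\le2$, and every eigenvalue of $L$ satisfies $|\lambda-1|\le1$. We set

$$
\kappa=\gamma_d^2/\gamma_p .
$$

### B. Performance Metrics

The outputs are $C\mathbf x$ and $C\dot{\mathbf x}$, with $C=I-\frac1n\mathbf 1\mathbf 1^\top$. They define the metric called $P_{dav}$ in [1]. As in [18], choose $Q\in\mathbb R^{(n-1)\times n}$ with $QQ^\top=I$ and $Q^\top Q=C$, and let $\bar L=QLQ^\top$. Since $L\mathbf 1=0$, we have $QL=\bar LQ$. The spectrum of $\bar L$ is that of $L$ with one zero removed.

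With $g(s)=s^{-2}$ and $f(s)=\gamma_p+\gamma_ds$, the transfer function from $Q\mathbf w$ to $Q\mathbf x$ is

$$
H(s)=\big(g(s)^{-1}I+f(s)\bar L\big)^{-1}. \tag{2}
$$

We call the network *stable* if $H$ has no pole in the closed right half-plane. Its position and velocity-based performance are then

$$
P_x=\frac1{2\pi}\int_{\mathbb R}\|H(\mathbf j\nu)\|_F^2\,d\nu,\qquad
P_v=\frac1{2\pi}\int_{\mathbb R}\nu^2\|H(\mathbf j\nu)\|_F^2\,d\nu, \tag{3}
$$

where $\mathbf j^2=-1$. Otherwise we set $P_x=P_v=\infty$. Under unit white noise, $P_x/n$ and $P_v/n$ are the steady-state variances per agent.

We use the following scalar result, which is the case $k_p=k_d=0$ of [1, Proposition 4 and Theorem 4]. For $\operatorname{Re}\lambda>0$, let

$$
\chi_\lambda(s)=s^2+\lambda f(s),\qquad
\delta(\lambda)=\frac{(\operatorname{Im}\lambda)^2}{\kappa\,|\lambda|^2\operatorname{Re}\lambda}. \tag{4}
$$

The polynomial $\chi_\lambda$ is Hurwitz exactly when $\delta(\lambda)<1$, and in that case

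$$
\Big\|\frac1{\chi_\lambda}\Big\|_{\mathcal H_2}^2=\frac{1}{2\gamma_p\gamma_d|\lambda|^2(1-\delta(\lambda))},\qquad
\Big\|\frac s{\chi_\lambda}\Big\|_{\mathcal H_2}^2=\frac{1}{2\gamma_d\operatorname{Re}\lambda\,(1-\delta(\lambda))}. \tag{5}
$$

For a stable network with normal $L$, the metrics $P_x$ and $P_v$ are the sums of these quantities over the eigenvalues of $\bar L$.

### C. Networks with Bounded Communication Range

Place $n=m^d$ agents on the torus $\mathbb Z_m^d$. Let $\omega$ be a positive integer, and suppose that

$$
M:=m/\omega\ge8 .
$$

**Definition 1.** A Laplacian satisfying Assumption 1 has *range* $\omega$ if the endpoints of each edge are within cyclic distance $\omega$ in every coordinate. For given gains, $P_x^{\rm dir}$ is the infimum of $P_x$ over all such Laplacians. The infima over the normal ones and over the symmetric ones are $P_x^{\rm nor}$ and $P_x^{\rm und}$. The same notation is used for $P_v$.

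The weights may vary arbitrarily from node to node. Strings and grids without wrap-around edges are included. For $\ell\in\{1,2\}$, define

$$
\Phi_\ell=\begin{cases}M^{2\ell},&d<2\ell,\\ M^{2\ell}\ln M,&d=2\ell,\\ M^d,&d>2\ell.\end{cases} \tag{6}
$$

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on $d$, and is absolute when no lattice is involved. In particular, $c$ never depends on $m$, $\omega$, the weights or the gains. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

The nuclear norm $\|A\|_*$ is the sum of the singular values of $A$. It is at least the sum of the moduli of the eigenvalues. It also satisfies $\|AB\|_*\le\|A\|_F\|B\|_F$ and $|\operatorname{tr}(AB)|\le\|A\|_*\|B\|_2$.

## III. Factorization of the Closed-Loop Dynamics

This section bounds the nuclear norms of certain functions of $\bar L$ by the performance metrics. No eigenvectors are used, so the Jordan structure of $L$ plays no role.

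Let $R(s)=f(s)H(s)$. All matrices below are functions of $\bar L$ and commute. By (2),

$$
\begin{aligned}
R(s)-R(-s)&=\big[f(s)H(-s)^{-1}-f(-s)H(s)^{-1}\big]H(s)H(-s)\\
&=\Big[\frac{f(s)}{g(-s)}-\frac{f(-s)}{g(s)}\Big]H(s)H(-s).
\end{aligned} \tag{7}
$$

The Laplacian has cancelled from the bracket. For the network (1), the bracket equals $2\gamma_ds^3$.

Fix once and for all a smooth function $\psi\ge0$, supported in $[\frac12,1]$, with integral one. Let $K(t)$ be the impulse response of the strictly proper system $R$. For $\tau>0$, define

$$
G_\tau=\int\psi(u)K(\tau u)\,du. \tag{8}
$$

Let $\mathcal D=\{1,2,4,8,\dots\}$.

**Lemma 1.** *If the network (1) is stable, then for every $\sigma>0$,*

$$
\sum_{r\in\mathcal D}\Big(\frac r\sigma\Big)^3\|G_{r/\sigma}\|_*\lesssim\gamma_dP_x,\qquad
\sum_{r\in\mathcal D}\frac r\sigma\,\|G_{r/\sigma}\|_*\lesssim\gamma_dP_v. \tag{9}
$$

*Proof.* Let $\Psi(y)=\int\psi(u)\sin(yu)\,du$. This is an odd Schwartz function, so $|\Psi(y)|\lesssim\min\{|y|,|y|^{-4}\}$.

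Because $K$ vanishes at negative times, $G_\tau=\int_{\mathbb R}[\psi(u)-\psi(-u)]K(\tau u)\,du$. Parseval's identity, the oddness of $\Psi$, and (7) give

$$
\begin{aligned}
G_\tau&=\frac{\mathbf j}{2\pi}\int_{\mathbb R}\Psi(\tau\nu)\big[R(\mathbf j\nu)-R(-\mathbf j\nu)\big]d\nu\\
&=\frac{\gamma_d}{\pi}\int_{\mathbb R}\nu^3\Psi(\tau\nu)H(\mathbf j\nu)H(-\mathbf j\nu)\,d\nu .
\end{aligned}
$$

The matrices $H(\mathbf j\nu)$ and $H(-\mathbf j\nu)$ are entrywise conjugate. Therefore

$$
\|G_\tau\|_*\le\frac{\gamma_d}{\pi}\int_{\mathbb R}|\nu|^3\,|\Psi(\tau\nu)|\,\|H(\mathbf j\nu)\|_F^2\,d\nu. \tag{10}
$$

For $p\in\{1,3\}$ we have $|y|^p|\Psi(y)|\lesssim\min\{|y|,|y|^{-1}\}$. Hence $\sum_{r\in\mathcal D}|ry|^p|\Psi(ry)|\lesssim1$, uniformly in $y$. Multiply (10) by $\tau^p$ and sum over $\tau=r/\sigma$. By (3), the choices $p=3$ and $p=1$ give the two claims. ∎

The next bound will be needed when $\kappa$ is very large or $M$ is small.

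**Lemma 2.** *If the network (1) is stable, then*

$$
P_x\ge\frac{\|\bar L^{-2}\|_*}{2\gamma_p\gamma_d}\ge\frac{n-1}{8\gamma_p\gamma_d},\qquad
P_v\ge\frac{\|\bar L^{-1}\|_*}{2\gamma_d}\ge\frac{n-1}{4\gamma_d}. \tag{11}
$$

*Proof.* The impulse response $X(t)$ of $H$ is a power series in $\bar L$ and decays exponentially. It solves
$$\ddot X+\gamma_d\bar L\dot X+\gamma_p\bar LX=0,\qquad X(0)=0,\quad \dot X(0)=I.$$
Multiplying by $\dot X$ and by $X$, and integrating over $[0,\infty)$, gives respectively

$$
\gamma_d\bar L\int\dot X^2dt=\tfrac12I,\qquad \gamma_p\bar L\int X^2dt=\int\dot X^2dt .
$$

Now $\|\int X^2dt\|_*\le\int\|X\|_F^2dt=P_x$, and likewise $\|\int\dot X^2dt\|_*\le P_v$. The remaining inequalities hold because the eigenvalues of $\bar L$ have modulus at most two. ∎

## IV. Performance Limits over Arbitrary Digraphs

We now bound $\|G_\tau\|_*$ from below. The idea is that, up to time $\tau$, a large group of agents can move together while those deep inside it sense almost no relative error. Each such group contributes to the nuclear norm.

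### A. General Digraphs

**Definition 2.** The *$r$-interior* of a node set $\mathcal W$ consists of the nodes of $\mathcal W$ from which no directed path of at most $r$ edges leaves $\mathcal W$. Take a partition of the nodes into $q\ge2$ cells. Let $n_U$ be the size of the smallest $r$-interior of a cell, and let $n_W$ be the size of the largest cell. We denote by $N(r)$ the maximum of $q\sqrt{n_U/n_W}$ over all such partitions.

The number $N(r)$ depends on the edge set only.

**Lemma 3.** *Let $r\ge1$ be an integer, and let $a_0,a_1,\dots$ be real numbers with*

$$
\sum_{k>r}2^k|a_k|\le\frac{|a_0|}4. \tag{12}
$$

*Then $G=\sum_{k\ge0}a_k(-\bar L)^k$ satisfies $\|G\|_*\ge|a_0|N(r)/4$.*

*Proof.* We may assume $a_0>0$ and $N(r)>0$. Let $F=\sum_ka_k(-L)^k$. Then $F\mathbf 1=a_0\mathbf 1$ and $QF=GQ$.

Take a partition $\mathcal W_1,\dots,\mathcal W_q$ attaining $N(r)$. Choose a set $\mathcal U_l$ of exactly $n_U$ nodes in the $r$-interior of $\mathcal W_l$, and let $\mathcal U$ be the union of these sets. If $i\in\mathcal U_l$ and $k\le r$, then row $i$ of $L^k$ vanishes outside $\mathcal W_l$. Since $\|L^k\|_\infty\le2^k$, condition (12) gives

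$$
[F\mathbf 1_{\mathcal W_l}]_i=a_0-\sum_{j\notin\mathcal W_l}F_{ij}\ge\tfrac34a_0,\qquad i\in\mathcal U_l,
$$

where $\mathbf 1_{\mathcal W}$ is the indicator vector of $\mathcal W$.

Define the $n\times q$ matrices

$$
Z=[\mathbf 1_{\mathcal W_1}\ \cdots\ \mathbf 1_{\mathcal W_q}],\qquad
Y=[\mathbf 1_{\mathcal U_1}\ \cdots\ \mathbf 1_{\mathcal U_q}]\big(I-\tfrac1q\mathbf 1\mathbf 1^\top\big).
$$

They satisfy $\|Z\|_2=\sqrt{n_W}$ and $\|Y\|_2\le\sqrt{n_U}$. As $q\ge2$,

$$
\operatorname{tr}(Y^\top FZ)=\sum_l\mathbf 1_{\mathcal U_l}^\top F\mathbf 1_{\mathcal W_l}-\frac1q\mathbf 1_{\mathcal U}^\top F\mathbf 1
\ge a_0n_U\Big(\frac{3q}4-1\Big)\ge\frac{a_0n_Uq}{4}.
$$

The columns of $Y$ sum to zero, so $Y^\top=Y^\top Q^\top Q$. It follows that

$$
\operatorname{tr}(Y^\top FZ)=\operatorname{tr}\big((QY)^\top G\,QZ\big)\le\|G\|_*\sqrt{n_Un_W}.
$$

Comparing the two estimates proves the lemma. ∎

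The main lower bound can now be stated.

**Theorem 1 (Lower Bound, Arbitrary Digraph).** *For every digraph and all gains satisfying Assumption 1, the network (1) obeys*

$$
P_x\gtrsim\frac{1}{\gamma_p\gamma_d(1+\kappa)^2}\sum_{r\in\mathcal D}r^4N(r),\qquad
P_v\gtrsim\frac1{\gamma_d(1+\kappa)}\sum_{r\in\mathcal D}r^2N(r), \tag{13}
$$

*with absolute constants.*

*Proof.* We may assume stability. Let $h_1(t)=\gamma_d+\gamma_pt$, $t\ge0$, be the impulse response of $gf$. Let $h_k\ge0$ be its $k$-fold convolution power.

Set $\sigma=8(\gamma_d+\sqrt{\gamma_p})$. Then $\int_0^\infty e^{-\sigma t}h_1(t)\,dt=\gamma_d/\sigma+\gamma_p/\sigma^2\le1/8$. Since $h_1$ is increasing,

$$
h_{k+1}(t)\le h_1(t)\int_0^th_k(t')\,dt'\le h_1(t)\,e^{\sigma t}\,8^{-k},\qquad k\ge1 .
$$

The Neumann series of $R=gf\,(I+gf\bar L)^{-1}$ gives $K(t)=\sum_{k\ge0}h_{k+1}(t)(-\bar L)^k$. This series converges uniformly on bounded intervals by the preceding estimate. Hence

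$$
G_\tau=\sum_{k\ge0}a_k(-\bar L)^k,\qquad a_k=\int\psi(u)h_{k+1}(\tau u)\,du. \tag{14}
$$

For $\tau=r/\sigma$ we have $a_0\ge\gamma_p\tau/2$ and $0\le a_k\le a_0e^r8^{-k}$. Thus

$$
\sum_{k>r}2^ka_k\le\frac{a_0}3\Big(\frac e4\Big)^r\le\frac{a_0}4 .
$$

Lemma 3 yields $\|G_{r/\sigma}\|_*\ge\gamma_prN(r)/(8\sigma)$. Substituting in (9),

$$
P_x\gtrsim\frac{\gamma_p}{\gamma_d\sigma^4}\sum_{r\in\mathcal D}r^4N(r),\qquad
P_v\gtrsim\frac{\gamma_p}{\gamma_d\sigma^2}\sum_{r\in\mathcal D}r^2N(r).
$$

Finally, $\sigma^2\le128\gamma_p(1+\kappa)$. ∎

### B. Digraphs with Bounded Range

**Corollary 1 (Lower Bound, Range $\omega$).** *On $\mathbb Z_m^d$ with $M\ge8$, and for all gains,*

$$
P_x^{\rm dir}\gtrsim\frac1{\gamma_p\gamma_d}\Big[n+M^2+\frac{\Phi_2}{(1+\kappa)^2}\Big],\qquad
P_v^{\rm dir}\gtrsim\frac1{\gamma_d}\Big[n+\frac{\Phi_1}{1+\kappa}\Big]. \tag{15}
$$

*Proof.* Let $L$ be stable and of range $\omega$. It suffices to prove the bound for each term separately. The terms proportional to $n$ come from Lemma 2.

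For $r\le M/8$, divide $\mathbb Z_m$ into $\lfloor M/(4r)\rfloor\ge\max\{2,M/(8r)\}$ arcs with lengths between $4\omega r$ and $8\omega r$. Use the products of these arcs as cells. Then $n_U\ge(2\omega r)^d$ and $n_W\le(8\omega r)^d$, so

$$
N(r)\ge\Big(\frac M{16r}\Big)^d,\qquad 1\le r\le M/8. \tag{16}
$$

Summing over the powers of two in this interval gives $\sum_rr^{2\ell}N(r)\gtrsim\Phi_\ell$. Theorem 1 then supplies the terms containing $\Phi_\ell$.

For the term $M^2$, let $u_i=\cos(2\pi i_1/m)$, where $i_1$ is the first coordinate of node $i$. Then $\mathbf u\perp\mathbf 1$, $\|\mathbf u\|_2=\sqrt{n/2}$ and $\|L\mathbf u\|_\infty\le2\pi/M$. Put

$$
T=\frac M{8\pi},\qquad A=\frac1T\int_0^Te^{-tL}dt,\qquad\mathbf u'=A^2\mathbf u .
$$

The matrices $e^{-tL}$ are stochastic, so $\|\mathbf u'-\mathbf u\|_\infty\le T\|L\mathbf u\|_\infty\le1/4$. This implies $\|Q\mathbf u'\|_2\ge\sqrt n/4$.

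On the other hand, $L^2\mathbf u'=T^{-2}(I-e^{-TL})^2\mathbf u$, so $\|\bar L^2Q\mathbf u'\|_2\le4\sqrt n/T^2$. Therefore $\|\bar L^{-2}\|_*\ge\|\bar L^{-2}\|_2\ge T^2/16$, and Lemma 2 applies. ∎

For fixed gains and range, (15) gives $P_x/n=\Omega(n^3)$, $\Omega(n)$, $\Omega(n^{1/3})$ and $\Omega(\log n)$ in dimensions one to four. These are the rates of [3], now valid as lower bounds for every digraph.

### C. Dynamic Feedback

Identity (7) holds for general $g$ and $f$. The argument therefore also covers actuator dynamics and filters that are common to all agents.

**Theorem 2 (Lower Bound, Fixed Dynamic Controller).** *In (2), let $g(s)=\tilde g(s)/s^2$. Suppose that*

- *$\tilde g$ and $f$ are real rational, with all finite poles in the open left half-plane;*
- *$\tilde g$ is proper and has no zeros on the imaginary axis;*
- *$f(0)\ne0$, and $gf$ is strictly proper.*

*There are $c,r_0>0$, depending only on $g$ and $f$, such that every digraph with out-degrees at most one satisfies*

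$$
P_x\ge c\sum_{r\in\mathcal D,\ r\ge r_0}r^4N(r),\qquad P_v\ge c\sum_{r\in\mathcal D,\ r\ge r_0}r^2N(r).
$$

*Proof.* Constants in this proof depend only on $g$ and $f$. We may assume that $H$ is stable, so that $R=fH$ is stable and strictly proper.

The impulse response of $gf$ is $h_1(t)=c_0t+O(1)$, where $c_0=\tilde g(0)f(0)\ne0$. Choose $\sigma$ with $\int_0^\infty e^{-\sigma t}|h_1(t)|dt\le1/8$. Then $|h_{k+1}(t)|\le c_1(1+t)e^{\sigma t}8^{-k}$, and (14) holds. For $\tau=r/\sigma$ and all sufficiently large $r$,

$$
|a_0|\ge\frac{|c_0|\tau}4,\qquad\sum_{k>r}2^k|a_k|\le c_1(1+\tau)\Big(\frac e4\Big)^r\le\frac{|a_0|}4 .
$$

Lemma 3 gives $\|G_\tau\|_*\ge|c_0|\tau N(r)/16$ for these $r$.

The bracket in (7) is $s^2$ times an odd rational function without imaginary poles. At $s=\mathbf j\nu$, its modulus is therefore at most $c_2|\nu|^3(1+|\nu|)^b$ for some $b\ge0$. For $\tau\ge1/\sigma$, the rapid decay of $\Psi$ gives

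$$
(1+|\nu|)^b|\Psi(\tau\nu)|\le c_3\min\{|\tau\nu|,|\tau\nu|^{-4}\}.
$$

The proof of Lemma 1 now yields (9), with a constant in place of $\gamma_d$. Combining the two estimates finishes the proof. ∎

By (16), no fixed controller of this form improves the lattice growth rates, whichever digraph of fixed range is used.

## V. Two-Lane Networks

Corollary 1 leaves room for an improvement that grows with $\kappa$. We now construct networks that achieve it. The following holds in Sections V and VI.

**Assumption 2.** The side length $m$ is even, and $2\le\omega\le m/8$.

Let $\eta=\lfloor\omega/2\rfloor$. Let $B$ be the circulant Laplacian on $m/2$ nodes in which each node measures its $\eta$ successors, each with weight $1/(2\eta)$. In the notation of [1], $B=L^{cyc}(\frac12,\eta)$. For $0<\varepsilon\le\frac12$, define

$$
L_\varepsilon=\begin{bmatrix}B+\varepsilon I&-\varepsilon I\\-\varepsilon I&B^\top+\varepsilon I\end{bmatrix}. \tag{17}
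$$

Node $i$ of the first block is placed at site $2i$ of $\mathbb Z_m$, and node $i$ of the second block at site $2i+1$. Even agents thus look ahead, odd agents look back, and the two lanes are joined by edges of weight $\varepsilon$.

The *two-lane network* on $\mathbb Z_m^d$ has Laplacian

$$
L=\frac1d\sum_{i=1}^dI^{\otimes(i-1)}\otimes L_\varepsilon\otimes I^{\otimes(d-i)}. \tag{18}
$$

It is weight-balanced, has range $\omega$, and has out-degree $\frac12+\varepsilon\le1$.

### A. Spectral Structure

Index the Fourier modes of $B$ by the integers $-m/4<k\le m/4$. Let

$$
\zeta_k=\alpha_k+\mathbf j\beta_k=\frac1{2\eta}\sum_{l=1}^\eta\big(1-e^{4\pi\mathbf jkl/m}\big),\qquad\rho_k=\min\{1,|k|/M\}.
$$

The Fourier transform makes $L_\varepsilon$ unitarily similar to the direct sum of the blocks

$$
\Lambda_k=\begin{bmatrix}\zeta_k+\varepsilon&-\varepsilon\\-\varepsilon&\overline{\zeta_k}+\varepsilon\end{bmatrix},
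\qquad\text{with eigenvalues}\quad\lambda_k^\pm=\alpha_k+\varepsilon\pm\sqrt{\varepsilon^2-\beta_k^2}.
$$

For a multi-index $\mathbf k=(k_1,\dots,k_d)$, put $\rho_{\mathbf k}=\max_i\rho_{k_i}$. Lemma 5 in the Appendix shows that

$$
\alpha_k\gtrsim\rho_k^2,\qquad|\zeta_k|\gtrsim\rho_k,\qquad\sum_{\mathbf k\ne0}\rho_{\mathbf k}^{-2\ell}\lesssim n+\Phi_\ell\quad(\ell=1,2). \tag{19}
$$

**Lemma 4.** *The blocks $\Lambda_k$ have the following properties.*

1. *$\Lambda_k$ is unitarily similar to an upper triangular matrix with diagonal $(\lambda_k^-,\lambda_k^+)$ and off-diagonal entry of modulus at most $2\varepsilon$. For $k=0$ this matrix is $\operatorname{diag}(0,2\varepsilon)$.*
2. *$\operatorname{Re}\lambda_k^+\ge\varepsilon$. For $k\neq0$, the eigenvalue $\lambda_k^-$ is real and positive, or it has real part at least $\varepsilon$.*
3. *For $k\ne0$,*

$$
\frac1{|\lambda_k^\pm|}\lesssim\frac1{\rho_k}+\frac\varepsilon{\rho_k^2},\qquad
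\frac1{\operatorname{Re}\lambda_k^\pm}\lesssim\frac1{\rho_k^2+\varepsilon}+\frac\varepsilon{\rho_k^2}. \tag{20}
$$

*Proof.* We omit the index $k$. The matrix $\Lambda-(\alpha+\varepsilon)I$ has squared Frobenius norm $2\beta^2+2\varepsilon^2$. The squared moduli of its eigenvalues sum to $2|\varepsilon^2-\beta^2|$. The off-diagonal entry of a Schur form therefore has modulus $2\min\{\varepsilon,|\beta|\}$. Together with $\zeta_0=0$, this proves Item 1.

Let $k\ne0$, and put $\Delta=\lambda^-\lambda^+=|\zeta|^2+2\alpha\varepsilon>0$. If $|\beta|\ge\varepsilon$, both eigenvalues have real part $\alpha+\varepsilon$. Otherwise both are positive, and $\alpha+\varepsilon\le\lambda^+\le2(\alpha+\varepsilon)$. This proves Item 2.

In the latter case, since $\Delta\ge\alpha(\alpha+\varepsilon)$ and $\Delta\ge|\zeta|^2$,

$$
\frac1{\lambda^-}=\frac{\lambda^+}\Delta\le\frac2{\alpha+\varepsilon}+\frac{2\varepsilon}{|\zeta|^2}.
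$$

In both cases $|\lambda^\pm|\le\|\Lambda\|_2\le|\zeta|+2\varepsilon$, so $1/|\lambda^\pm|=|\lambda^\mp|/\Delta\le(|\zeta|+2\varepsilon)/|\zeta|^2$. Item 3 now follows from (19). ∎

Item 2 is what distinguishes this network from a directed ring. Every non-real eigenvalue has real part at least $\varepsilon$, however large the network is.

### B. Position and Velocity-Based Performance

**Theorem 3 (Performance of Two-Lane Networks).** *Under Assumption 2, let $2d/\kappa\le\varepsilon\le\frac12$. The network (1) with Laplacian (18) is stable, and*

$$
\gamma_p\gamma_dP_x\lesssim n\varepsilon^{-2}+\varepsilon^2\Phi_2,\qquad\gamma_dP_v\lesssim n\varepsilon^{-1}+\varepsilon\Phi_1. \tag{21}
$$

*If $d=1$, then also*

$$
\begin{aligned}
\gamma_p\gamma_dP_x&\lesssim n+M^2+\varepsilon^{-2}+\varepsilon^2M^4,\\
\gamma_dP_v&\lesssim n+\varepsilon^{-1}+M\varepsilon^{-1/2}+\varepsilon M^2.
\end{aligned} \tag{22}
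$$

*Proof.* Take tensor products of the unitary transformations in Lemma 4. They turn $L$ into a direct sum of upper triangular blocks $T_{\mathbf k}$ of size $2^d$, with the following structure.

- The off-diagonal entries have modulus at most $2\varepsilon/d$.
- The diagonal entries $\mu_1,\dots,\mu_{2^d}$ are the averages $\frac1d\sum_i\lambda_{k_i}^\pm$, and $\mu_1$ is the one with all signs negative. Hence $\operatorname{Re}\mu_i\ge\varepsilon/d$ for $i\ge2$.
- For $\mathbf k\ne0$, the entry $\mu_1$ is real and positive, or it has real part at least $\varepsilon/d$.
- The block $T_0$ is diagonal. Its first coordinate is the direction of $\mathbf 1$, which is removed in passing to $\bar L$.

Since $\varepsilon/d\ge2/\kappa$, every eigenvalue $\lambda$ of $\bar L$ has $\delta(\lambda)\le\frac12$ in (4). The network is therefore stable.

We next show that the off-diagonal entries cost only a constant factor. For $s=\mathbf j\nu$,

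$$
\operatorname{Re}\frac{s^2}{f(s)}=-\frac{\gamma_p\nu^2}{\gamma_p^2+\gamma_d^2\nu^2}\ge-\frac1\kappa\ge-\frac\varepsilon{2d}.
$$

Consequently $|f/\chi_{\mu_i}|=|s^2/f+\mu_i|^{-1}\le2d/\varepsilon$ for $i\ge2$.

By back substitution, each entry of $(s^2I+fT_{\mathbf k})^{-1}$ is a sum, over increasing sequences $i_0<\dots<i_p$, of terms

$$
\frac{(-1)^p}{\chi_{\mu_{i_0}}}\prod_{l=1}^p\frac{f\,[T_{\mathbf k}]_{i_{l-1}i_l}}{\chi_{\mu_{i_l}}}.
$$

Here $i_l\ge2$ for $l\ge1$, so every factor of the product has modulus at most $4$. The number and length of the sequences are bounded in terms of $d$. Thus $\|H(\mathbf j\nu)\|_F^2\lesssim\sum_\lambda|\chi_\lambda(\mathbf j\nu)|^{-2}$, where $\lambda$ runs over the eigenvalues of $\bar L$ with multiplicity. By (5),

$$
\gamma_p\gamma_dP_x\lesssim\sum_\lambda|\lambda|^{-2},\qquad\gamma_dP_v\lesssim\sum_\lambda(\operatorname{Re}\lambda)^{-1}. \tag{23}
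$$

For $\mathbf k\ne0$, apply (20) to a coordinate attaining $\rho_{\mathbf k}$. This gives $1/\operatorname{Re}\mu_1\lesssim\varepsilon^{-1}+\varepsilon\rho_{\mathbf k}^{-2}$. By (19),

$$
\sum_\lambda(\operatorname{Re}\lambda)^{-\ell}\lesssim n\varepsilon^{-\ell}+\varepsilon^\ell\Phi_\ell,\qquad\ell=1,2,
$$

which proves (21).

For $d=1$, insert (20) directly into (23), and add the contribution of the eigenvalue $2\varepsilon$. The bounds (22) follow from (19) and

$$
\sum_k\frac1{\rho_k^2+\varepsilon}\le n+\sum_{k\in\mathbb Z}\frac1{k^2/M^2+\varepsilon}\le n+\frac1\varepsilon+\frac{\pi M}{\sqrt\varepsilon}.\qquad∎
$$

## VI. The Value of Communication Directionality

We can now compare the best undirected, normal and unrestricted networks of a given range.

### A. Undirected Graphs and Normal Laplacians

The first item below is the benchmark of [3], in the uniform form that we need. The second quantifies the comparison in [1, Theorems 6 and 7].

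**Proposition 1.** *Under Assumption 2, the following hold for all gains.*

1. *$P_x^{\rm und}\asymp(n+\Phi_2)/(\gamma_p\gamma_d)$ and $P_v^{\rm und}\asymp(n+\Phi_1)/\gamma_d$. One undirected graph attains both orders.*
2. *$P_v^{\rm nor}=P_v^{\rm und}$, and*

$$
P_x^{\rm nor}\ge\max\Big\{\frac{P_x^{\rm und}}{1+\kappa/2},\ \ P_x^{\rm und}-\frac{n\kappa^2}{2\gamma_p\gamma_d}\Big\}. \tag{24}
$$

*Proof.* For symmetric $L$, (5) shows that $\gamma_p\gamma_dP_x$ and $\gamma_dP_v$ do not depend on the gains. Corollary 1 with $\kappa=1$ therefore gives the lower bounds in Item 1.

For the upper bounds, take the Hermitian part of (18) with $\varepsilon=\frac12$. Each of its nonzero eigenvalues is at least $1/d$, or equals $\frac1d\sum_i\alpha_{k_i}\gtrsim\rho_{\mathbf k}^2$, with one such eigenvalue for each $\mathbf k\ne0$. Now apply (5) and (19).

For Item 2, let $L$ be normal, stable and of range $\omega$. Then $\|L^\top\mathbf 1\|_2=\|L\mathbf 1\|_2=0$. Hence $L'=(L+L^\top)/2$ is a symmetric Laplacian of range $\omega$, and its eigenvalues are the real parts of those of $L$. The velocity claim follows from (5) and $\delta\ge0$.

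Write an eigenvalue of $\bar L$ as $a+\mathbf jb$. Its contribution to $2\gamma_p\gamma_dP_x$ is

$$
\Big[a^2+b^2\Big(1-\frac1{\kappa a}\Big)\Big]^{-1},
$$

while the corresponding contribution for $L'$ is $a^{-2}$. If $a\le1/\kappa$, the former is at least the latter. The modes with $a>1/\kappa$ contribute at most $n\kappa^2$ for $L'$. This gives the second bound in (24).

If $a>1/\kappa$, use $b^2\le2a$, which follows from $|\lambda-1|\le1$. The bracket is then at most $a^2+2a-2/\kappa\le(1+\kappa/2)a^2$. This gives the first bound. ∎

### B. Optimal Performance on a Ring

**Theorem 4 (Optimal Digraphs on a Ring).** *Let $d=1$, let $n$ be even, and let $2\le\omega\le n/8$. For all $\gamma_p,\gamma_d>0$,*

$$
P_x^{\rm dir}\asymp\frac1{\gamma_p\gamma_d}\left[n+\Big(\frac n\omega\Big)^2+\frac{(n/\omega)^4}{(1+\kappa)^2}\right]. \tag{25}
$$

*If $\kappa\le(n/\omega)^{2/3}$, then also*

$$
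P_v^{\rm dir}\asymp\frac1{\gamma_d}\left[n+\frac{(n/\omega)^2}{1+\kappa}\right], \tag{26}
$$

*and one balanced digraph attains both orders. All constants are absolute.*

*Proof.* The lower bounds are (15). If $\kappa<4$, the undirected graph of Proposition 1 attains them.

If $\kappa\ge4$, use the two-lane network with $\varepsilon=\max\{2/\kappa,1/M\}\le\frac12$. Then $\varepsilon^{-2}\le M^2$ and $\varepsilon^2M^4\le4M^4/\kappa^2+M^2$, so (22) gives (25).

If in addition $\kappa\le M^{2/3}$, then $\varepsilon=2/\kappa$. Both $\kappa$ and $M\sqrt\kappa$ are at most $M^2/\kappa$, so (22) gives (26). ∎

### C. Optimal Performance on Large Lattices

**Theorem 5 (Largest Improvement from Directionality).** *Fix $d$, a range $\omega\ge2$, and gains $\gamma_p,\gamma_d>0$. For all sufficiently large even $m$,*

$$
\frac{P_x^{\rm und}}{P_x^{\rm dir}}\asymp\begin{cases}(1+\kappa)^2,&d\le4,\\1,&d\ge5,\end{cases}
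\qquad
\frac{P_v^{\rm und}}{P_v^{\rm dir}}\asymp\begin{cases}1+\kappa,&d\le2,\\1,&d\ge3.\end{cases} \tag{27}
$$

*The constants depend only on $d$. For $d\le2$, one balanced digraph attains both factors. In contrast, $P_v^{\rm und}/P_v^{\rm nor}=1$ in every dimension, and $P_x^{\rm und}/P_x^{\rm nor}\to1$ as $m\to\infty$ when $d\le4$.*

*Proof.* Take $\ell=2$ for position and $\ell=1$ for velocity. All ratios are at least one, because the classes of graphs are nested.

If $d>2\ell$, then $\Phi_\ell\le n$. Corollary 1 and Proposition 1 bound the ratio by a constant.

Suppose that $d\le2\ell$. Then $n/\Phi_\ell\to0$, so we may take $m$ large enough that $n(1+\kappa)^{2\ell}\le\Phi_\ell$. Corollary 1 and Proposition 1 show that the ratio is $\lesssim(1+\kappa)^\ell$. This settles the case $\kappa<4d$.

If $\kappa\ge4d$, use the two-lane network with $\varepsilon=2d/\kappa$. Both terms on the corresponding right-hand side of (21) are $\lesssim\Phi_\ell/(1+\kappa)^\ell$, which gives the matching estimate. This network does not depend on $\ell$.

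The claims about normal Laplacians follow from Proposition 1 and $n/\Phi_2\to0$. ∎

**Remark 1.** The undirected counterpart of a two-lane network also has range $\omega$. For $d\le2$, with $\kappa$ and then $m$ sufficiently large, the two-lane network therefore outperforms its own counterpart in velocity by an arbitrarily large factor. Hence [1, Theorem 7] does not extend from normal to balanced Laplacians, even up to a constant.

### D. Example: Bounded Gains Tuned to the Network Size

Let $d=1$, fix $\omega\ge2$, and let $n\ge\max\{8\omega,\omega^2\}$ be even, so that $n\le M^2$. Suppose that the designer may choose the digraph and any gains $\gamma_p,\gamma_d\in(0,1]$.

For normal Laplacians, Proposition 1 gives

$$
P_x^{\rm nor}\gtrsim\frac{M^4}{\gamma_d(\gamma_p+\gamma_d^2/2)}\gtrsim M^4,\qquad P_v^{\rm nor}\gtrsim M^2 .
$$

An undirected graph with unit gains attains both orders. Within the normal class, tuning the gains to the directionality is thus worth at most a constant factor.

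For arbitrary digraphs, (25) and the inequality of arithmetic and geometric means give

$$
P_x^{\rm dir}\gtrsim\frac{M^3}{\gamma_p\gamma_d(1+\kappa)}=\frac{M^3}{\gamma_d(\gamma_p+\gamma_d^2)}\ge\frac{M^3}2 .
$$

By (22), the two-lane network with $\gamma_d=1$, $\gamma_p=1/M$ and $\varepsilon=2/M$ has $P_x\lesssim M^3$ and $P_v\lesssim n+M^{3/2}$. The least position variance per agent is therefore as follows.

| | Undirected or normal | Arbitrary digraph |
|---|---|---|
| Gains independent of $n$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| Gains in $(0,1]$, tuned to $n$ | $\Theta(n^3)$ | $\Theta(n^2)$ |

Reducing the exponent requires both non-normality and tuning. The design that does so also lowers the velocity variance per agent from order $n$ to $O(\sqrt n)$.

## VII. Conclusions

We bounded the deviation from the average in double-integrator networks with purely relative feedback through one Laplacian of bounded out-degree. With fixed gains and range on a lattice, no choice of edge directions or weights improves the undirected growth rates. On large tori of even side length and range at least two, the best possible improvement has order $(1+\kappa)^2$ in position for $d\le4$, and order $1+\kappa$ in velocity for $d\le2$. For large $\kappa$, two weakly coupled lanes attain it, whereas normal Laplacians give no asymptotic improvement.

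The constants have not been optimized. We have not shown sharpness for range one, or for the velocity metric on rings uniformly in $\kappa>(n/\omega)^{2/3}$. The lower bounds use the cancellation in (7) and the third-order zero that results from it. They make no claim about networks with absolute feedback, or with different Laplacians for position and velocity.

## Appendix

### A. Lemma from Subsection V-A

**Lemma 5.** *Under Assumption 2, the estimates (19) hold.*

*Proof.* Let $\theta=4\pi|k|/m\in[0,\pi]$. Since $\eta\ge\omega/3$, we have $\eta\theta\ge|k|/M\ge\rho_k$.

Suppose that $\eta\theta\le2\pi$, and let $\eta'=\max\{1,\lfloor\eta/2\rfloor\}\ge\eta/3$. Then $l\theta\le\pi$ for $l\le\eta'$. Using $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$,

$$
\alpha_k\ge\frac{\theta^2}{\pi^2\eta}\sum_{l=1}^{\eta'}l^2\ge\frac{(\eta\theta)^2}{81\pi^2}.
$$

If instead $\eta\theta>2\pi$, then $|\sum_{l=1}^\eta e^{\mathbf jl\theta}|\le1/\sin(\theta/2)\le\pi/\theta<\eta/2$, so $\alpha_k\ge\frac14$. In both cases $\alpha_k\gtrsim\min\{1,\eta\theta\}^2\ge\rho_k^2$.

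If $\eta\theta\le1$, then $\sin(l\theta)\ge2l\theta/\pi$ for all $l\le\eta$. This gives $|\beta_k|\ge\eta\theta/(2\pi)$. If $\eta\theta>1$, then $|\zeta_k|\ge\alpha_k\gtrsim1$. Hence $|\zeta_k|\gtrsim\rho_k$.

Finally, there are at most $n$ multi-indices in total, and $\lesssim p^{d-1}$ of them have $\max_i|k_i|=p$. Therefore

$$
\sum_{\mathbf k\ne0}\rho_{\mathbf k}^{-2\ell}\lesssim n+M^{2\ell}\sum_{1\le p\le M}p^{\,d-1-2\ell}\lesssim n+\Phi_\ell.\qquad∎
$$
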